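# A Lower Bound via Spectral Splitting for the Symmetric Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection bound of Hadley, Rendl and Wolkowicz for the symmetric quadratic assignment problem is refined. We split off the extreme eigenvalues of both projected matrices and minimize their contribution, together with the linear term, over permutations. The new bound is deterministic and never smaller than the projection bound. For fixed $\varepsilon>0$ and fixed Schatten exponents $p,q\ge1$ with $1/p+1/q>1$, it is within $\varepsilon(\|A\|_p\|B\|_q+\|C\|_2)$ of the optimum on every symmetric instance. It still takes $O(n^3)$ operations, although with a very large constant. No fixed level of the Lasserre hierarchy has this accuracy for all $\varepsilon$, and neither does the doubly nonnegative bound. For $1/p+1/q\le1$ and small $\varepsilon$, attaining it is NP-hard.

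**Key Words:** quadratic assignment problem, lower bounds, eigenvalue bounds, Schatten norms, semidefinite relaxations.

## 1 Introduction

Given real $n\times n$ matrices $A,B,C$, the *Quadratic Assignment Problem* QAP asks for the minimum of

$$f(X)=tr\,(AXB^t+C)X^t$$

over the set $\Pi$ of permutation matrices. We assume that $A$ and $B$ are symmetric, and we also write QAP for the optimal value. Minimizing a linear function over $\Pi$ is a *Linear Assignment Problem* LAP and takes $O(n^3)$ operations.

Finke, Burkard and Rendl [10] bounded the quadratic term by relaxing $\Pi$ to the orthogonal group. Hadley, Rendl and Wolkowicz [15] also kept the row and column sums of $X$. Their *projection bound* PB needs two spectral decompositions and one LAP. It minimizes the quadratic and the linear part separately. Chen and Xia [7] recently proved that minimizing them jointly over the same relaxation is NP-hard.

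Stronger bounds have come from convex quadratic programming [1] and from semidefinite programming [9, 23]. The strongest in current use are the doubly nonnegative bound DNN, see [17, 23], and its extension DNN$^+$ [5]. Both use matrices of order $n^2$, and both are dominated by a fixed level of the Lasserre hierarchy [19].

In the present paper we improve PB without leaving the order $O(n^3)$. Let $\|\cdot\|_p$ be the Schatten norm, that is, the $\ell_p$ norm of the singular values, so that $\|\cdot\|_2$ is the Frobenius norm. For $1\le p,q\le\infty$ put

$$S_{pq}:=\|A\|_p\|B\|_q+\|C\|_2 .$$

If $1/p+1/q>1$, the worst case error of PB is a positive constant times $S_{pq}$. We show that every fixed level of the Lasserre hierarchy also errs by a positive constant times $S_{pq}$ on arbitrarily large instances. The new bound is at least PB on every instance, and it makes this constant as small as we please. The condition $1/p+1/q>1$ cannot be relaxed unless P = NP.

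The closest earlier guarantees are additive schemes for data with bounded entries. Arora, Frieze and Kaplan [2] obtain error $\varepsilon n^2$ in quasi-polynomial time. Frieze and Kannan [12] obtain polynomial time by low rank approximation, when the locations can be covered by a bounded number of small sets. Dahan, Grohe, Neuen and Novotný [8] need time $n^{O(d/\varepsilon^2)}$ for graphs of VC dimension $d$. Truncating the spectra and applying the matching algorithm of Berstein and Onn [4] would also give a scheme, but a randomized one whose exponent grows with the rank. Our bound needs no assumption on entries, geometry or rank.

Three tools are borrowed. Enumerating the concave directions of a quadratic function is due to Vavasis [22]. The convex directions are handled by the method of Frank and Wolfe [11, 18]. Merging two matchings by cutting their alternating cycles comes from [2], see also [6].

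Section 2 reviews the projection bound. Section 3 splits the objective function and proves a merging lemma. The new bound and its error estimates are derived in Section 4. Section 5 compares it with semidefinite relaxations and discusses its limits.

## 2 Projected relaxation of QAP

Let $n\ge3$ and $N:=n-1$. The vector of ones is $u$, and $r(M):=Mu$, $s(M):=u^tMu$. For symmetric $M$, the vector $\lambda(M)$ lists the eigenvalues in nondecreasing order, and $\sigma_1(M)\ge\sigma_2(M)\ge\dots$ are the singular values, continued by zeros. We write $\langle x,y\rangle_-$ and $\langle x,y\rangle_+$ for the smallest and largest scalar product of $x$ with a rearrangement of $y$. As in [15], we count arithmetic operations and charge $O(n^3)$ for a spectral decomposition.

**Theorem 2.1** [10] *If $R,S$ are symmetric and $Y$ is orthogonal, then*

$$\langle\lambda(R),\lambda(S)\rangle_-\ \le\ tr\,RYSY^t\ \le\ \langle\lambda(R),\lambda(S)\rangle_+ .$$

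For $R$ of order $N$ define the *spreads*

$$d_i(R):=\lambda_{N+1-i}(R)-\lambda_i(R)\quad(i\le N/2),\qquad d_i(R):=0\quad(i>N/2).$$

They are nonincreasing and satisfy $d_i(R)\le2\sigma_i(R)$. The interval in Theorem 2.1 has length

$$W(R,S):=\sum_i d_i(R)\,d_i(S).$$

Let the columns of $V$ be an orthonormal basis of $u^\perp$, and write $\hat M:=V^tMV$. Put

$$D:=C+\tfrac2n\,r(A)r(B)^t,\qquad D_0:=V\hat DV^t,\qquad l(X):=tr\,D_0X^t+\frac{s(A)s(B)}{n^2}+\frac{s(C)}n .$$

**Theorem 2.2** [15] *For $X\in\Pi$ the matrix $Y=V^tXV$ is orthogonal, and $f(X)=tr\,\hat AY\hat BY^t+l(X)$. Hence*

$$QAP\ \ge\ PB:=\langle\lambda(\hat A),\lambda(\hat B)\rangle_-+\min_{X\in\Pi}l(X).$$

We abbreviate

$$\alpha_i:=d_i(\hat A),\qquad\beta_i:=d_i(\hat B),\qquad\omega:=\alpha_1\beta_1+\|\hat D\|_2 .$$

Evaluating $f$ at a minimizer of $l$ gives

$$QAP-PB\le\sum_i\alpha_i\beta_i.\tag{2.1}$$

Our aim is to remove the contribution of the extreme eigenvalues from this error.

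## 3 Splitting of QAP

Given a closed interval, move each eigenvalue of $\hat A$ to the nearest point of the interval, keeping the eigenvectors. We call the result $A''$ the *tail* of $\hat A$, and $A':=\hat A-A''$ its *head*. Split $\hat B=B'+B''$ in the same way, using a second interval.

Take orthonormal eigenvectors of $A'$ for its nonzero eigenvalues, multiply them by $V$, and collect them as the columns of $P$. Form $Q$ from $B'$ likewise. Let $w_{ab}$ be the product of the eigenvalues belonging to column $a$ of $P$ and column $b$ of $Q$. For any $n\times n$ matrix $X$ put

$$M(X):=P^tXQ,\qquad h(X):=\sum_{a,b}w_{ab}M_{ab}(X)^2+l(X).$$

Thus $h(X)=tr\,A'YB'Y^t+l(X)$ with $Y=V^tXV$. Finally let

$$e:=\langle\lambda(\hat A),\lambda(\hat B)\rangle_--\langle\lambda(A'),\lambda(B')\rangle_-,\qquad\tau:=W(\hat A,\hat B)-W(A',B').$$

**Lemma 3.1** *For all $X\in\Pi$,*

$$e+h(X)\ \le\ f(X)\ \le\ e+h(X)+\tau .$$

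**Proof.** The difference $f(X)-h(X)$ is the sum of $tr\,RYSY^t$ over the three pairs $(R,S)=(A',B''),(A'',B'),(A'',B'')$. Head and tail are both nondecreasing functions of $\hat A$. Therefore $\lambda(\hat A)=\lambda(A')+\lambda(A'')$, and the same holds for $\hat B$. On nondecreasing vectors, $\langle\cdot,\cdot\rangle_-$ and $\langle\cdot,\cdot\rangle_+$ are additive in each argument. So the lower limits in Theorem 2.1 for the three pairs add up to $e$, and the upper limits add up to $e+\tau$. □

The simplest case shows where the gain comes from. Use the intervals $[\lambda_2(\hat A),\infty)$ and $(-\infty,\lambda_{N-1}(\hat B)]$, and suppose both heads are nonzero. Then $P=x$ and $Q=y$ are unit vectors, and the lemma gives

$$QAP\ge PB+\big(\lambda_2(\hat A)-\lambda_1(\hat A)\big)\big(\lambda_N(\hat B)-\lambda_{N-1}(\hat B)\big)\Big(1-\max_{X\in\Pi}(x^tXy)^2\Big).$$

The correction is found by sorting. It is positive unless $x$ is a rearrangement of $\pm y$.

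From now on we fix an integer $k\ge1$. For $\hat A$ we use the interval $[\lambda_{k+1}(\hat A),\lambda_{N-k}(\hat A)]$ if $2k<N$, and the single point $\lambda_1(\hat A)$ otherwise. We treat $\hat B$ in the same way. The spreads of $A'$ are then $\max\{\alpha_i-\alpha_{k+1},0\}$, so $\tau$ equals

$$\tau_k:=\sum_i\alpha_i\beta_i-\sum_{i\le k}(\alpha_i-\alpha_{k+1})(\beta_i-\beta_{k+1}).\tag{3.1}$$

The matrices $P$ and $Q$ have at most $2k$ columns each, and

$$|w_{ab}|\le\omega,\qquad|M_{ab}(X)|\le1,\qquad\|M(X)\|_2^2\le2k\qquad(X\in\Pi).\tag{3.2}$$

It remains to bound $h$ on $\Pi$. Let $0<\varepsilon\le1$ and set

$$m:=\lceil64k/\varepsilon\rceil,\qquad L:=m^3,\qquad H:=5k^2L^4 .$$

We first remove the concave terms of $h$. Let $\mathcal T$ be the set of matrices of the size of $M(X)$ whose entries are multiples of $1/m$ in $[-1,1]$. For $T\in\mathcal T$ the function

$$g_T(X):=h(X)+\sum_{w_{ab}<0}|w_{ab}|\,\big(M_{ab}(X)-T_{ab}\big)^2$$

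is convex, since its quadratic part is $\sum_{w_{ab}>0}w_{ab}M_{ab}(X)^2$. Rounding $M(X)$ to the grid gives

$$h(X)\ \le\ \min_{T\in\mathcal T}g_T(X)\ \le\ h(X)+k^2\omega/m^2\qquad(X\in\Pi).\tag{3.3}$$

A convex function can be much smaller between two permutation matrices than at any permutation matrix. We show that for $g_T$ this effect is small once a bounded number of assignments are fixed or forbidden.

Let $\rho_{ij}$ be the product of the Euclidean norms of row $i$ of $P$ and row $j$ of $Q$. Then

$$\sum_{i,j}\rho_{ij}^2\le4k^2,\qquad\sum_i\rho_{i\pi(i)}\le2k\quad\text{for every permutation }\pi.\tag{3.4}$$

Call the position $(i,j)$ *light* if $\rho_{ij}\le L^{-2}$ and $|(D_0)_{ij}|\le\omega L^{-2}$, and *heavy* otherwise. By (3.4) and $\|D_0\|_2\le\omega$, at most $H$ positions are heavy. If $n<3H$ we instead declare all positions heavy.

Two permutation matrices belong to the same *class* if they agree in all heavy positions. There are at most $2^{9H^2}$ patterns on these positions. Testing whether a pattern occurs is a LAP, and so is minimizing a linear function over a class.

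**Lemma 3.2** *Let $X,X'$ belong to the same class, let $T\in\mathcal T$ and $0\le\theta\le1$. Then the class contains a matrix $X''$ with*

$$g_T(X'')\ \le\ g_T\big((1-\theta)X+\theta X'\big)+26k^2\omega/L .$$

*It can be found with $2^L$ evaluations of $g_T$ and $O(n^2)$ further operations.*

**Proof.** If $n<3H$ then $X=X'$, so assume $n\ge3H$. Let $\pi,\pi'$ be the two permutations, and let $I$ be the set of rows where they differ. For $i\in I$ both $(i,\pi(i))$ and $(i,\pi'(i))$ are light. The permutation $\varphi=\pi^{-1}\pi'$ maps $I$ onto itself. List $I$ by writing down the cycles of $\varphi$ one after another, each in its cyclic order.

Give $i\in I$ the weight $\rho_{i\pi(i)}+\rho_{i\pi'(i)}\le2L^{-2}$. The total weight is at most $4k$ by (3.4). Cut the list into consecutive blocks, closing a block as soon as its weight exceeds $4k/L$. This gives at most $L$ blocks, each of weight at most $4k/L+2L^{-2}$. Let $\Delta_c$ agree with $X'-X$ in the rows of block $c$ and vanish elsewhere. Then $\|M(\Delta_c)\|_2$ is at most the weight of block $c$.

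Let $\tilde X=X+\sum_c\zeta_c\Delta_c$, where the $\zeta_c\in\{0,1\}$ are independent with mean $\theta$. The expectation of $g_T(\tilde X)$ exceeds $g_T((1-\theta)X+\theta X')$ by

$$\theta(1-\theta)\sum_c\sum_{w_{ab}>0}w_{ab}M_{ab}(\Delta_c)^2\ \le\ \frac\omega4\cdot4k\Big(\frac{4k}L+\frac2{L^2}\Big)\ \le\ \frac{6k^2\omega}L .$$

We fix the outcome $\tilde X$ with the smallest value of $g_T$.

Each row of $\tilde X$ contains a single one. For $i\in I$, column $\pi(\varphi(i))=\pi'(i)$ receives row $i$ if $i$ was switched, and row $\varphi(i)$ if $\varphi(i)$ was not. Its sum is therefore one unless $i$ and $\varphi(i)$ lie in different blocks. This can happen only when $i$ immediately precedes a cut, or when $i$ ends a cycle that contains a cut. There are fewer than $2L$ such $i$, and the columns outside $\pi(I)$ have sum one. So for some $d<L$, exactly $d$ columns have sum two and exactly $d$ columns are empty.

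Pick one row $i$ from each column of sum two, and pair it with an empty column $j$. Note that $i\in I$. For each pair choose a different row $i'$ without heavy positions, whose one lies in a column $j'$ that has sum one and no heavy positions. At least $n-2H-2d\ge d$ such rows exist. Now move row $i$ to column $j'$ and row $i'$ to column $j$. The result is a permutation matrix $X''$. It differs from $\tilde X$ in at most $4L$ positions, all of them light, so it lies in the given class.

We have $\nabla g_T(X'')=D_0+P\Gamma Q^t$, where $\Gamma_{ab}=2w_{ab}M_{ab}(X'')$ if $w_{ab}>0$ and $\Gamma_{ab}=2w_{ab}T_{ab}$ otherwise. By (3.2), $\|\Gamma\|_2\le4k\omega$. In a light position the gradient is thus at most $5k\omega L^{-2}$ in absolute value. By convexity,

$$g_T(X'')-g_T(\tilde X)\le tr\,\nabla g_T(X'')(X''-\tilde X)^t\le20k\omega/L .$$

Adding the two errors proves the lemma. □

## 4 Bounds derived from the split program

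For each class $\mathcal K$ and each $T\in\mathcal T$, start from any $X_0\in\mathcal K$ and do the following for $j=0,\dots,m-1$.

a) Solve the LAP

$$z_j:=\min_{X\in\mathcal K}\ \big[\,g_T(X_j)+tr\,\nabla g_T(X_j)(X-X_j)^t\,\big],$$

and let $X_j'$ be a minimizer.

b) Obtain $X_{j+1}\in\mathcal K$ from $X_j$ and $X_j'$ by Lemma 3.2, with $\theta=\theta_j:=2/(j+2)$.

Put $z(\mathcal K,T):=\max_jz_j$. The new bound is

$$PB_{k,\varepsilon}:=\max\Big\{PB,\ \ e+\min_{\mathcal K,T}z(\mathcal K,T)-\frac{k^2\omega}{m^2}\Big\}.\tag{4.1}$$

Like PB, it is made of minimal scalar products of eigenvalues and optimal values of LAPs. Let $X^*$ be the last iterate $X_m$ for a pair $(\mathcal K,T)$ attaining the minimum in (4.1).

**Theorem 4.1** *Let $A,B$ be symmetric, $C$ arbitrary, $k\ge1$ and $0<\varepsilon\le1$. Then, with $\tau_k$ as in (3.1),*

$$PB\ \le\ PB_{k,\varepsilon}\ \le\ QAP\ \le\ f(X^*)\ \le\ PB_{k,\varepsilon}+\tau_k+\varepsilon\omega .$$

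*The bound and the permutation matrix $X^*$ are computed deterministically in $2^{\mathrm{poly}(k/\varepsilon)}n^3$ operations.*

**Proof.** A convex function lies above its tangent planes, so $z(\mathcal K,T)\le g_T(X)$ for every $X\in\mathcal K$. Hence (3.3) gives

$$\min_{\mathcal K,T}z(\mathcal K,T)-k^2\omega/m^2\le h(X)\qquad(X\in\Pi).$$

Lemma 3.1 and Theorem 2.2 now show that $PB_{k,\varepsilon}\le QAP$.

For the last inequality take the minimizing pair $(\mathcal K,T)$. Write $z=z(\mathcal K,T)$ and $\delta_j=g_T(X_j)-z$. By (3.2), $\|M(X_j'-X_j)\|_2^2\le8k$. Expanding $g_T$ around $X_j$ gives

$$g_T\big((1-\theta_j)X_j+\theta_jX_j'\big)\le(1-\theta_j)g_T(X_j)+\theta_jz_j+8k\omega\theta_j^2 .$$

Since $z_j\le z$, Lemma 3.2 yields

$$\delta_{j+1}\le(1-\theta_j)\delta_j+8k\omega\theta_j^2+26k^2\omega/L .$$

Using $\theta_0=1$ and $(j+1)(j+3)\le(j+2)^2$, we get by induction

$$\delta_j\le\frac{32k\omega}{j+2}+\frac{26jk^2\omega}L\qquad(1\le j\le m).$$

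By Lemma 3.1 and $h\le g_T$,

$$f(X^*)\le e+z+\delta_m+\tau_k\le PB_{k,\varepsilon}+\tau_k+\Big(\frac{32k}m+\frac{27k^2}{m^2}\Big)\omega .$$

The last bracket is at most $\varepsilon$.

The computation needs two spectral decompositions. For each of at most $2^{9H^2}(2m+1)^{4k^2}$ pairs $(\mathcal K,T)$ it then solves $O(m)$ LAPs and applies Lemma 3.2 $m$ times. The numbers $m$, $L$ and $H$ are bounded by polynomials in $k/\varepsilon$. □

Formula (3.1) with $k=0$ is the error (2.1) of PB. For the bound (4.1), the term $\tau_k$ is needed whatever the spectra are. Indeed, let $\hat A$ and $\hat B$ be diagonal with nondecreasing entries, and let $C$ be a large negative multiple of the identity. Then the identity minimizes both $f$ and $h$, and it attains the upper limit in Lemma 3.1, while $PB_{k,\varepsilon}\le e+\min_\Pi h$.

We next show that $\tau_k$ decays at a rate independent of $n$.

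**Corollary 4.1** *Let $p,q\ge1$ satisfy $\gamma:=1/p+1/q-1>0$, let $0<\varepsilon\le1$, and put $k=\lceil(24/\varepsilon)^{1/\gamma}\rceil$. Then every symmetric QAP satisfies*

$$0\ \le\ QAP-PB_{k,\varepsilon/12}\ \le\ \varepsilon S_{pq}.$$

*For fixed $p,q,\varepsilon$ the bound takes $O(n^3)$ operations.*

**Proof.** Write $a_i=\sigma_i(\hat A)$ and $b_i=\sigma_i(\hat B)$. These are at most $\sigma_i(A)$ and $\sigma_i(B)$. From (3.1) and $d_i\le2\sigma_i$,

$$\frac{\tau_k}4\ \le\ a_{k+1}\sum_{i\le k}b_i+b_{k+1}\sum_{i\le k}a_i+\sum_{i>k}a_ib_i.\tag{4.2}$$

We have $a_{k+1}\le k^{-1/p}\|A\|_p$ and $\sum_{i\le k}b_i\le k^{1-1/q}\|B\|_q$. So the first term is at most $k^{-\gamma}\|A\|_p\|B\|_q$, and by symmetry so is the second. The exponent $q'$ conjugate to $q$ exceeds $p$. The $\ell_{q'}$ norm of $(a_i)_{i>k}$ is therefore at most

$$a_{k+1}^{1-p/q'}\|A\|_p^{p/q'}\le k^{-\gamma}\|A\|_p .$$

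Hölder's inequality gives the same estimate for the third term. Thus $\tau_k\le12k^{-\gamma}S_{pq}\le\varepsilon S_{pq}/2$.

Finally, $\alpha_1\beta_1\le4\|A\|_\infty\|B\|_\infty$ and $\|\hat D\|_2\le\|C\|_2+2\|A\|_\infty\|B\|_\infty$. Hence $\omega\le6S_{pq}$, and Theorem 4.1 applies. □

For example, let $B$ contain the $\ell_1$, Euclidean or squared Euclidean distances of $n$ points. Then $\hat B$ is negative semidefinite, so $B$ has at most one positive eigenvalue. Since $tr\,B=0$, we get $\|B\|_1\le2\max_jr_j(B)$. For $C=0$ and any fixed $p<\infty$, the error is thus at most $2\varepsilon\|A\|_p\max_jr_j(B)$. This holds for all symmetric flows $A$, and the constants do not depend on the dimension of the points.

For $p=q=2$ the only remaining error is the overlap of the two spectral tails.

**Corollary 4.2** *Let $r\ge1$ be an integer, $0<\varepsilon\le1$ and $k=\lceil256r/\varepsilon^2\rceil$. Then every symmetric QAP satisfies*

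$$QAP-PB_{k,\varepsilon/12}\ \le\ \varepsilon S_{22}+8\sum_{i>r}\sigma_i(\hat A)\sigma_i(\hat B).$$

*The sum vanishes if either $\hat A$ or $\hat B$ has rank at most $r$.*

**Proof.** In the first term of (4.2), the indices $i\le r$ contribute at most $\sqrt{r/k}\,\|A\|_2\|B\|_2$. The others contribute at most $\sum_{r<i\le k}a_ib_i$. The second term is estimated in the same way. So $\tau_k\le\varepsilon S_{22}/2+8\sum_{i>r}a_ib_i$, and again $\omega\le6S_{22}$. □

This applies to the edit distance of two graphs with adjacency matrices $A$ and $B$, which equals $\frac12(s(A)+s(B))+QAP(-A,B,0)$. Suppose the rows of $B$ have VC dimension at most $d$. By Haussler's packing theorem [16], there is a set of at most $r=r(d,\varepsilon)$ rows such that every row differs from one of them in at most $\varepsilon^2n$ places. Then $\sum_{i>r}\sigma_i(\hat B)^2\le\varepsilon^2n^2$, and Corollary 4.2 gives error at most $9\varepsilon n^2$. The other graph is arbitrary. The time $n^{O(d/\varepsilon^2)}$ of [8] becomes $O(n^3)$, at the price of a large constant depending on $d$ and $\varepsilon$.

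## 5 Comparisons and Discussion

We first compare the new bound with the Lasserre hierarchy. A *functional of level $r$* for a system of polynomial equations is a linear functional $\Lambda$ on polynomials of degree at most $2r$ such that $\Lambda(1)=1$, $\Lambda$ is nonnegative on squares, and $\Lambda$ vanishes on all multiples of the equations within this degree.

For QAP the equations say that $X_{ij}^2=X_{ij}$, that two entries of a row or column have product zero, and that all row and column sums are one. The bound of level $r$ is the minimum of $\Lambda(f)$. Level 3 implies the constraints of DNN and DNN$^+$. Indeed, the slacks of their linear inequalities are sums of products of at most three idempotent affine forms, and such a product equals its own square.

We use the following theorem of Grigoriev [13]. For every $r$ there is an odd $\kappa\ge3$ such that the perfect matching equations of the complete graph on $\kappa$ vertices,

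$$y_{ab}^2=y_{ab},\qquad y_{ab}y_{ab'}=0\quad(b\ne b'),\qquad\sum_{b\ne a}y_{ab}=1,\tag{5.1}$$

with $y_{ab}=y_{ba}$, have a functional of level $r$. A related parity obstruction for DNN appears in [5].

**Theorem 5.1** *For every $r$ there are $\kappa$ and arbitrarily large symmetric instances, with $0/1$ matrices $A,B$ and $C=0$, on which PB and the bound of level $r$ are at most $0$, whereas for all $p,q$ and $\varepsilon$*

$$QAP\ge\frac{S_{pq}}{2\kappa^2}>0,\qquad PB_{\kappa,\varepsilon}\ge(1-\kappa\varepsilon)\,QAP .$$

**Proof.** Take $\kappa$ as above and $n=2\kappa\nu$ with $\nu\ge1$. The facilities are the triples $(a,c,x)$ with $1\le a\le\kappa$, $c\in\{1,2\}$ and $1\le x\le\nu$. The locations are the triples $(s,a,x)$ with $s\in\{0,1\}$. An entry of $A$ is one if the two facilities have the same $a$. An entry of $B$ is one if the two locations have different $s$.

If $n_a$ facilities of group $a$ go to side $s=0$, the cost is $\sum_a2n_a(2\nu-n_a)$, where $\sum_an_a=\kappa\nu$. This concave function is minimized when all but one of the $n_a$ equal $0$ or $2\nu$. As $\kappa$ is odd, the remaining one equals $\nu$. So $QAP=2\nu^2$, while $S_{pq}\le S_{11}=4\kappa^2\nu^2$.

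The nonzero eigenvalues of $\hat A$ are $\kappa-1$ copies of $2\nu$, and the only nonzero eigenvalue of $\hat B$ is $-\kappa\nu$. Moreover $\hat D=0$ and $l\equiv2\kappa\nu^2$. Hence $PB=0$, $\tau_\kappa=0$ and $\omega=\kappa\cdot QAP$. Theorem 4.1 gives the estimate for $PB_{\kappa,\varepsilon}$.

For $a\ne b$ let $s_{ab}=0$ if $a<b$ and $s_{ab}=1$ otherwise. Substitute

$$X_{(a,1,x),(s,a,x)}=\sum_{b:\ s_{ab}=s}y_{ab},\qquad X_{(a,2,x),(s_{ab},b,x)}=y_{ab},$$

and set all other entries to zero. In row $(a,c,x)$, and also in column $(s,a,x)$, each variable $y_{ab}$ with $b\ne a$ occurs exactly once, and no other variable occurs. So the equations for $X$ become linear combinations of (5.1). Since the substitution is linear, it produces a functional of level $r$ for QAP. Entries that place a facility of group $a$ on side $s$ involve only the $y_{ab}$ with $s_{ab}=s$. Therefore $f$ becomes a sum of products $y_{ab}y_{ab'}$ with $b\ne b'$, and $\Lambda(f)=0$. □

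If a linear term is allowed, the comparison extends beyond this hierarchy. By a *semidefinite relaxation of order $s$* we mean a set, independent of the data, that contains $(X,X\otimes X)$ for all $X\in\Pi$ and is an affine image of an affine section of the cone of positive semidefinite matrices of order $s$. Its bound is the infimum of the linearized objective.

**Theorem 5.2** *For every $c$ there is $\varepsilon>0$ such that, for all large $n$, every semidefinite relaxation of order at most $n^c$ has error greater than $\varepsilon S_{11}$ on some symmetric instance.*

**Proof.** Let $\kappa$ be odd and $\nu=\lfloor n/2\rfloor$. Consider the matrix with entries

$$\Big(\sum_{i\in J}\xi_i\Big)^2-\frac12,\qquad J\subseteq\{1,\dots,\nu\},\ |J|=\kappa,\quad\xi\in\{\pm1\}^\nu.\tag{5.2}$$

By [14], the underlying function of $\kappa$ signs has sum of squares degree at least $\kappa$. By [20, Theorem 1.8], a function of sum of squares degree $d+2$ gives in this way a matrix of positive semidefinite rank $\Omega((\nu/\log\nu)^{d/4})$. We may therefore fix $\kappa$ so that this rank exceeds $n^c+1$ for large $n$.

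Given $J$, let $x$ have entries $x_{2i-1}=1$, $x_{2i}=-1$ for $i\in J$, and zeros elsewhere. Put $A=B=xx^t/2$. Let $C$ be $-1$ on the diagonal blocks $\{2i-1,2i\}^2$, $i\in J$, and zero elsewhere. Then $S_{11}\le3\kappa^2$. A permutation that preserves these pairs, and swaps pair $i$ exactly when $\xi_i=-1$, has cost $(\sum_{i\in J}\xi_i)^2-2\kappa$. Every other permutation costs at least $1-2\kappa$. So $QAP=1-2\kappa$.

Take $\varepsilon=1/(6\kappa^2)$. If a relaxation of order $s$ had error at most $\varepsilon S_{11}$ on all these instances, it would satisfy all the inequalities $f\ge QAP-\frac12$. Their slacks contain the matrix (5.2). By the factorization theorem for semidefinite lifts, see [20], that matrix would have positive semidefinite rank at most $s+1$. Hence $s>n^c$. □

Next we show that the range of exponents in Corollary 4.1 is best possible.

**Theorem 5.3** *There is $\varepsilon_0>0$ for which the following tasks are NP-hard, even for $C=0$:*

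*a) approximating QAP within $\varepsilon_0S_{pq}$, if $1/p+1/q\le1$;*

*b) approximating QAP within $(\varepsilon_0/n)S_{pq}$, for any $p,q\ge1$.*

**Proof.** Consider traveling salesman problems with distances 1 and 2, in which the edges of length 1 form a graph $G$ of maximum degree at most $\Delta$. For suitable constants $\Delta$ and $c>0$, approximating the optimal length within a factor $1+c$ is NP-hard [3, 21]. Let $-A$ be the adjacency matrix of $G$, and let $B$ be that of the $n$-cycle. The optimal length is $2n+QAP/2$, and it is at least $n$. Moreover $S_{pq}\le2\Delta n^{1/p+1/q}$. With $\varepsilon_0=c/(3\Delta)$, either task determines the optimal length to within $cn/3$, which suffices for $c\le1$. □

By b), the time in Corollary 4.1 cannot be made polynomial in $1/\varepsilon$ unless P = NP.

We close with the limitations. The new bound dominates PB on every instance, but we do not claim that it always dominates DNN. Theorem 4.1 says that no valid bound exceeds it by more than $\tau_k+\varepsilon\omega$. This allowance can be large when the spectra decay slowly or the linear term dominates.

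The constants that guarantee the error estimate are far too large for computation, and we report no numerical experiments. The validity of (4.1), however, uses only Lemma 3.1, inequality (3.3) and convexity. It holds for any $m$, any set of branching positions and any iterates $X_j$. Whether small choices of these give a useful bound in Branch and Bound remains to be tested.
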